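# Lower and Upper Sensor Bounds for Global Identifiability of Consensus Networks with Tree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many sensors are needed to identify the edge weights of a single-input consensus network on a known tree, for every choice of positive weights. Nabavi, Chakrabortty and Khargonekar showed that $\ell$ sensors suffice, where $\ell$ is the number of non-input leaves. The input and the nodes of degree at least three cut the tree into paths, which we call threads. We prove that $\ell$ sensors are also necessary whenever the input is a leaf and every thread has at least 17 edges, even if the tree has no symmetry. On an arbitrary tree, at most one sensor can be saved per shorter thread, and one more if the input is not a leaf. We then give a placement algorithm that saves one sensor at each node having both a leaf child and a non-leaf child. It meets the lower bound on an explicit class of trees. In particular, it identifies a comb of any size, driven at one end, from a single sensor. The lower bound extends to graphs with cycles.

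## I. Introduction

The coupling strengths of a networked dynamic system often have to be inferred from the response of a few nodes to a known input. A sensor set is chosen before these strengths are known, so one would like it to work for all of their admissible values. For weighted consensus networks on trees, Nabavi, Chakrabortty and Khargonekar [1] gave a placement with this guarantee. It uses $\ell$ sensors, where $\ell$ is the number of non-input leaves. For a star driven at its center they showed that the minimum is $\ell-1$, because two unmeasured leaves can be exchanged.

How far can the number $\ell$ be reduced on other trees? Exchanging branches gives no obstruction on a tree without symmetry. Counting parameters gives none either, since one transfer function can have about twice as many coefficients as the tree has edges. We show that the answer depends on the lengths of the *threads*, the paths into which the input and the nodes of degree at least three cut the tree. Write $\sigma$ for the minimum number of sensors.

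1. If the input is a leaf and all threads have at least 17 edges, then $\sigma=\ell$. The algorithm of [1] is therefore exactly optimal on every such tree. For an arbitrary tree, $\ell-\sigma$ is at most the number of threads whose length lies in an explicit finite list, plus one if the input is not a leaf (Theorem 1).
2. On every tree, one sensor can be saved at each node with both a leaf child and a non-leaf child (Theorem 2). The two bounds agree when the input is a leaf and the edges to these leaf children are the only threads with listed lengths (Corollary 1).
3. The least value of $\sigma$ among trees with $n$ nodes and $\ell$ non-input leaves is $\max(1,2\ell-n)$ (Proposition 2). Thus the algorithm of [1] may place $\lceil n/2\rceil$ sensors where one is enough.

The obstruction behind the first result can be seen on a line graph with nine nodes, with the input and the sensor at the third node. For every $w>0$, the weight sequences

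$$
(2,12,4,6,\;w,\;2,3,6)\qquad\text{and}\qquad(6,4,12,2,\;w,\;6,3,2)\tag{1}
$$

give the same transfer function. For instance, when $w=1$ both take the value $20705/81297$ at $s=1$. No automorphism relates the two networks. Instead, a block of five nodes and a block of four nodes have each been reversed in place. We show that any number of these blocks can be chained between two leaves of a larger network, and that reversing all of them is invisible to the rest of the network.

Later work on this model and its relatives has supplied further sufficient conditions. Nabavi and Chakrabortty [2] give a graph-based sensor placement for weighted consensus networks. Van Waarde, Tesi and Camlibel [3] identify a larger class of symmetric state matrices when the nodes that are both excited and measured form a zero forcing set; see also [4]. Such a set contains at least half as many nodes as the graph has leaves. Blåsten, Isozaki, Lassas and Lu [5] recover weighted trees, among other graphs, from spectral data at all the leaves. Necessary conditions are available for directed networks whose edges carry independent unknown transfer functions [6], [7], but they do not apply to constant symmetric weights with zero row sums. For the model of [1], we know of no earlier lower bound on $\sigma$ for trees beyond those obtained from symmetry.

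Our proofs draw on several earlier ideas. The exchange of sibling leaves and the recovery of weights generation by generation come from [1]. Isospectral chains and the tridiagonal formulas used below are classical [8]. Chaining asymmetric blocks head to tail is in the spirit of the pseudo-similar vertices of Harary and Palmer [9], and replacing a subnetwork by one with the same response goes back to the cospectral trees of [10], [11]. The new ingredients are a pair of blocks of coprime sizes whose reversals cancel (Lemmas 1 and 2), and a test that separates a leaf from an arbitrary non-leaf sibling (Lemma 4).

Sections II and III fix the notation and the problem. Section IV proves the lower bound, and Section V gives the algorithm. Section VI contains examples, Section VII treats graphs with cycles, and Section VIII concludes.

## II. Preliminaries

All graphs are finite, simple and connected, with $n\ge2$ nodes and a distinguished *input node* $r$. A weight vector $W$ assigns a number $w_{uv}=w_{vu}>0$ to each edge $uv$. The Laplacian $L=L(W)$ is given by

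$$(Lx)_v=\sum_{u\sim v}w_{uv}(x_v-x_u).$$

A *leaf* is a node of degree one, and $\ell$ is the number of leaves other than $r$. Set $\varepsilon=0$ if $r$ is a leaf and $\varepsilon=1$ otherwise. The total number of leaves is then $\ell+1-\varepsilon$.

A *junction* is a node of degree at least three, or the input if it is not a leaf. Cutting the graph at its junctions partitions the edges into *threads*. A thread is *inner* if both ends are junctions, and *pendant* if one end is a junction and the other is a leaf. Its *length* is its number of edges. The *skeleton* has the junctions and leaves as its nodes and the threads as its edges.

Let $\mathcal A=\{4i+5j: i,j\in\mathbb Z_{\ge0}\}$. This set contains every nonnegative integer except $1,2,3,6,7,11$. A thread of length $k$ is *regular* if it is inner and $k-5\in\mathcal A$, or if it is pendant and $k-2\in\mathcal A$. Otherwise it is *exceptional*. The exceptional lengths are

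$$
\text{inner: }1,2,3,4,6,7,8,11,12,16;\qquad \text{pendant: }1,3,4,5,8,9,13.\tag{2}
$$

Let $b$ be the number of exceptional threads. The only graph without a junction is a path with the input at one end, and for it we set $b=0$.

A tree $\mathcal T$ is always rooted at $r$. A node is *mixed* if it has both a leaf child and a non-leaf child, and $m$ is the number of mixed nodes. If $d_v$ is the number of leaf children of $v$, put

$$\tau=\sum_v\max(d_v-1,0).$$

## III. Problem Formulation

As in [1], the graph is known, the weights are unknown, and the state $\xi$ evolves by

$$\dot\xi(t)=-L(W)\xi(t)+\mathbf e_r u(t),\qquad \xi(0)=0.$$

A sensor at $v$ measures $\xi_v$. The transfer function from $u$ to $\xi_v$ is the entry $x_v(s)$ of the unique solution of

$$(sI+L(W))\,x(s)=\mathbf e_r.\tag{3}$$

All identities in $s$ below are identities of rational functions.

**Definition 1** (cf. [1], [12]). Two weight vectors are *indistinguishable* from a sensor set $\mathcal S$ if they give the same $x_v$ for every $v\in\mathcal S$. The set $\mathcal S$ is *identifying* if no two distinct positive weight vectors are indistinguishable from it. The least size of an identifying set is denoted by $\sigma$, with $\sigma=\infty$ if there is none.

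**Remark.** In this notation, Theorem 1 and Proposition 1 of [1] state that $\sigma\le\ell$ for every tree. The requirement covers all positive weights. Our lower bounds concern this requirement, and make no claim about identifiability for almost all weights.

## IV. A Lower Bound on the Number of Sensors

### A. Main Result

A *block* is one of the following two weighted paths:

- $P$, with four nodes and consecutive weights $(2,3,6)$;
- $Q$, with five nodes and consecutive weights $(2,12,4,6)$.

The *ports* of a block are its first node $p$, its last node $q$ and, in the case of $Q$, its middle node $c$, called the *center*. To *reverse* a block is to keep its nodes in place and write its weights in the opposite order. Put

$$\phi(s)=s^2+16s+24,\qquad \delta(s)=4/\phi(s).$$

**Lemma 1.** Let $L_B$ be the Laplacian of a block on its own, and let $Z=(sI+L_B)^{-1}$. Let $Z'$ be the corresponding matrix for the reversed block. Then

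$$Z'_{pp}=Z_{pp}-\delta,\qquad Z'_{qq}=Z_{qq}+\delta,$$

and $Z'_{uv}=Z_{uv}$ for every other pair of ports $(u,v)$.

*Proof.* Number the nodes $1,\dots,k$ and the weights $w_1,\dots,w_{k-1}$. The matrix $Z$ is symmetric, and $Z'_{ij}=Z_{k+1-i,\,k+1-j}$. It therefore suffices to show that $Z_{11}-Z_{kk}=\delta$ for both blocks, and that $Z_{13}=Z_{35}$ for $Q$.

Let $D_{i,j}$ be the principal minor of $sI+L_B$ on the nodes $i,\dots,j$, with empty minors equal to one. Since the matrix is tridiagonal, Cramer's rule gives

$$Z_{ij}=w_i\cdots w_{j-1}\,\frac{D_{1,i-1}\,D_{j+1,k}}{D_{1,k}},\qquad i\le j.\tag{4}$$

For $P$, the diagonal of $L_B$ is $(2,5,9,6)$, and

$$
\begin{aligned}
D_{2,4}&=s^3+20s^2+84s+36,\\
D_{1,3}&=s^3+16s^2+60s+36,\\
D_{1,4}&=s(s+6)\,\phi .
\end{aligned}
$$

The first two differ by $4s(s+6)$, so $Z_{11}-Z_{44}=4/\phi$.

For $Q$, the diagonal is $(2,14,16,10,6)$, and

$$
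\begin{aligned}
D_{2,5}&=s^4+46s^3+568s^2+1680s+576,\\
D_{1,4}&=s^4+42s^3+440s^2+1200s+576,\\
D_{1,5}&=s(s^2+32s+120)\,\phi .
\end{aligned}
$$

The first two differ by $4s(s^2+32s+120)$, so $Z_{11}-Z_{55}=4/\phi$. Finally, $D_{1,2}=D_{4,5}=\phi$ and $w_1w_2=w_3w_4=24$, so (4) gives $Z_{13}=Z_{35}$. ∎

The function $\delta$ is the same for both blocks. This makes the effects of consecutive reversals cancel.

Let $\Gamma$ be a path joining two leaves of a graph, or a cycle in it, and fix a direction along $\Gamma$. A *tiling* of $\Gamma$ is a partition of its nodes into runs of four or five consecutive nodes, such that every junction on $\Gamma$ is the middle node of a run of five.

**Lemma 2.** Suppose that $\Gamma$ has a tiling. Let $W$ make each run a copy of $P$ or $Q$, in the direction of $\Gamma$, and give arbitrary positive weights to all other edges. Let $W'$ be obtained by reversing every block. Then $W'\neq W$, and the two vectors give the same $x_v$ whenever $v$ is off $\Gamma$, is a center, or is a non-input leaf.

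*Proof.* Clearly $W'\ne W$. Let $x$ solve (3) for $W$. We construct the solution for $W'$.

**Step 1: the flows into the blocks.** Call an edge *external* if it is not an edge of a block. For $v$ on $\Gamma$, let

$$j_v=[\mathbf e_r]_v+\sum_{uv\text{ external}}w_{uv}(x_u-x_v).\tag{5}$$

The rows of (3) belonging to a block $B$ read $(sI+L_B)x_B=j_B$, that is, $x_B=Zj_B$. A node of $B$ that is not a port is neither a leaf nor a junction. It is therefore not the input and meets no external edge. Hence $j_B$ vanishes outside the ports.

**Step 2: a candidate solution.** Define $x'_B=Z'j_B$ on each block, and $x'_v=x_v$ off $\Gamma$. By Lemma 1, at the ports of each block,

$$x'_p=x_p-\delta j_p,\qquad x'_q=x_q+\delta j_q,\qquad x'_c=x_c.\tag{6}$$

**Step 3: differences across external edges are unchanged.** We claim that $x'_u-x'_v=x_u-x_v$ for every external edge $uv$.

If the edge is not on $\Gamma$, each of its ends is either off $\Gamma$ or a junction on $\Gamma$, and in the latter case it is a center. Neither value changes.

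If the edge is on $\Gamma$, it joins the last node $q$ of a block to the first node $p$ of the next. These nodes are neither leaves nor junctions. So neither is the input, and $qp$ is the only external edge at either. By (5), $j_p=-j_q$. By (6), both values change by the same amount $\delta j_q$. This proves the claim.

**Step 4: verification.** External edges have the same weights in $W$ and $W'$. By Step 3, replacing $x$ by $x'$ in (5) leaves $j$ unchanged. The identities $x'_B=Z'j_B$ are therefore exactly the rows of (3) for $W'$ on the blocks. The rows off $\Gamma$ also hold, because every edge at such a node is external and the value at the node is unchanged. Thus $x'$ solves (3) for $W'$.

We have $x'=x$ off $\Gamma$ and at the centers. A non-input leaf on $\Gamma$ is a port with $j_v=0$, so (6) gives $x'_v=x_v$ there as well. ∎

**Lemma 3.** If $\Gamma$ contains a junction and all of its threads are regular, then $\Gamma$ has a tiling.

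*Proof.* Form a run from each junction on $\Gamma$ and the two nodes on either side of it. These runs exist and are disjoint, because regular inner threads have length at least five and regular pendant threads have length at least two. An inner thread of length $k$ has $k-5$ consecutive nodes left over, and a pendant thread has $k-2$. These numbers lie in $\mathcal A$, so the leftover nodes split into runs of four and five. ∎

**Theorem 1.** Every tree satisfies

$$\sigma\ \ge\ \tau+\max(0,\ \ell-\varepsilon-b).\tag{7}$$

In particular, if all threads have length at least 17, then $\sigma=\ell$ when the input is a leaf, and $\sigma\in\{\ell-1,\ell\}$ otherwise.

*Proof.* If there is no junction, (7) says only that $\sigma\ge1$. Otherwise, let $\mathcal S$ be an identifying set.

**Step 1: sensors on regular threads.** Call a regular thread *guarded* if it has a sensor at a node that is not a junction, and let $g$ be the number of guarded threads. Delete the guarded and the exceptional threads from the skeleton.

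Suppose that two leaves of $\mathcal T$ remain in the same component. The path $\Gamma$ between them then consists of unguarded regular threads, and has a tiling by Lemma 3. Every sensor is off $\Gamma$ or at a junction on $\Gamma$, and those junctions are centers. Lemma 2 gives two distinct indistinguishable weight vectors, which is a contradiction.

The $\ell+1-\varepsilon$ leaves therefore lie in different components. Deleting $g+b$ edges from a tree leaves $g+b+1$ components, so $g\ge\ell-\varepsilon-b$. Different threads meet only at junctions. Hence at least $\ell-\varepsilon-b$ sensors lie at non-junction nodes of regular threads.

**Step 2: sensors on sibling leaves.** If two leaf children of one node are both unmeasured, give their edges different weights. Exchanging these weights leaves every measured transfer function unchanged. Thus $\mathcal S$ contains at least $d_v-1$ leaf children of each node $v$ with $d_v\ge2$, which accounts for $\tau$ sensors. Each such $v$ is a junction, so these sensors are at the leaves of pendant threads of length one. Those threads are exceptional, so none of these sensors was counted in Step 1.

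This proves (7). The last assertion follows from (2) and the bound $\sigma\le\ell$ of [1], which is also contained in Theorem 2 below. ∎

Step 1 needs no symmetry of the tree and no extreme weights. Giving the external edges weight one produces indistinguishable networks whose weights are integers between 1 and 12.

### B. Location of the Sensors

The algorithm of [1] puts its sensors at the input and next to junctions. On the trees just considered, every optimal placement must likewise stay close to the ends of the threads.

**Proposition 1.** Suppose that the input of a tree is a leaf and that $b=0$. In an identifying set of size $\ell$, every sensor is within distance 16 of a junction or a leaf.

*Proof.* Lemmas 2 and 3 and Step 1 of Theorem 1 remain valid if further nodes of degree two are declared to be junctions. Suppose that a sensor is at distance at least 17 from all junctions and leaves, and declare its node a junction. All threads are still regular, so Step 1 finds $\ell$ sensors at non-junction nodes. The set then has at least $\ell+1$ elements. ∎

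## V. A Sensor Placement Algorithm That Exploits Short Threads

### A. Main Result

Let $c$ be a node of a tree with parent $v$, and write $w_c=w_{vc}$. Let $M_c$ be the principal submatrix of $L$ on $c$ and its descendants. The corresponding rows of (3) give

$$x_c=w_c\,g_c\,x_v,\qquad g_c(s)=[(sI+M_c)^{-1}]_{cc}=\sum_i\frac{\rho_i}{s+\lambda_i}.\tag{8}$$

Here the $\lambda_i$ are distinct, $\rho_i>0$ and $\sum_i\rho_i=1$, by the spectral theorem. Since $x_r$ and the $g_c$ are nonzero rational functions, so is every $x_v$.

Let $J_c=w_c(x_v-x_c)$ be the flow into $c$ from its parent, and set $J_r=1$. Then

$$J_c=F_c\,x_v,\qquad\text{where } F_c=w_c-w_c^2\,g_c.\tag{9}$$

Row $v$ of (3) becomes

$$\sum_{c\text{ child of }v}F_c=\frac{J_v}{x_v}-s.\tag{10}$$

**Lemma 4.** Let $a$ be a leaf child and $c$ a non-leaf child of the same node. For all positive weights, the sum $F=F_a+F_c$ determines $F_a$ and $F_c$.

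*Proof.* Since $a$ is a leaf, $g_a=1/(s+w_a)$. With $g_c$ as in (8),

$$F(s)=w_a+w_c-\frac{w_a^2}{s+w_a}-w_c^2\sum_i\frac{\rho_i}{s+\lambda_i}.\tag{11}$$

As $s\to\infty$,

$$F(s)=(w_a+w_c)-(w_a^2+w_c^2)\,s^{-1}+O(s^{-2}).$$

So $F$ determines the unordered pair $\{w_a,w_c\}$. If its two members are equal, then $w_a$ is known.

Suppose that they differ, and let $R(z)=-\lim_{s\to-z}(s+z)F(s)$. Since all $\rho_i$ are positive, (11) gives $R(w_a)\ge w_a^2$. Since $c$ has a child, $\mathbf e_c$ is not an eigenvector of $M_c$, and so every $\rho_i$ is less than one. The number $R(w_c)$ is either zero or of the form $w_c^2\rho_i$, so $R(w_c)<w_c^2$. Thus $w_a$ is the unique member $z$ of the pair with $R(z)\ge z^2$.

In both cases we obtain $F_a=w_as/(s+w_a)$ and $F_c=F-F_a$. ∎

The proof allows the two branches to share a pole. It requires neither controllability nor observability.

> **Algorithm 1.**
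> 1. Place a sensor at the input.
> 2. At each node that has leaf children, place sensors at all but one of them.
> 3. At each node that has non-leaf children, place sensors at all but one of them.

The algorithm of [1] leaves one child of each node unmeasured. Algorithm 1 leaves one child of each kind unmeasured.

**Theorem 2.** On every tree, Algorithm 1 produces an identifying set of size $\ell-m$.

*Proof.* Adapting a term of [1], call $v$ *available* if the measured transfer functions determine $x_v$ and $J_v$. The input is available. We show that if $v$ is available, then so are its children, and the weights joining them to $v$ are determined.

**Step 1.** For a measured child $c$, equation (8) gives $w_c=\lim_{s\to\infty}s\,x_c/x_v$. This determines $F_c=w_c(1-x_c/x_v)$.

**Step 2.** Subtracting these functions from (10) gives the sum of $F_c$ over the unmeasured children. There is either one such child, or one leaf and one non-leaf. In the second case Lemma 4 separates the two terms. Hence $F_c$ is determined for every child.

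**Step 3.** For every child, (9) now gives

$$w_c=\lim_{s\to\infty}F_c,\qquad J_c=F_cx_v,\qquad x_c=x_v-J_c/w_c.$$

Induction on the distance from $r$ shows that all weights are determined.

To count the sensors, let $k_v$ be the number of children of $v$. Exactly $n-\ell$ nodes have children, so

$$1+\sum_{k_v\ge1}(k_v-1)=1+(n-1)-(n-\ell)=\ell.$$

Algorithm 1 measures the input, $k_v-2$ children of each mixed node, and $k_v-1$ children of each other node with children. The total is $\ell-m$. ∎

### B. Number of Sensors Needed

Theorems 1 and 2 show that every tree satisfies

$$\ell-\varepsilon-b+\tau\ \le\ \sigma\ \le\ \ell-m.\tag{12}$$

**Corollary 1.** Suppose that every exceptional thread of a tree is a single edge joining a mixed node to one of its leaf children. Then $\sigma=\ell-m$ if the input is a leaf, and $\sigma\in\{\ell-m-1,\ \ell-m\}$ otherwise.

*Proof.* A node $v$ that is mixed or has $d_v\ge2$ is a junction, so the edges to its leaf children are exceptional threads. By hypothesis, every such node is mixed and there are no other exceptional threads. Hence $b=\sum_{v\text{ mixed}}d_v=m+\tau$. Now apply (12). ∎

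We can also determine the largest possible improvement on the bound $\ell$.

**Proposition 2.** Let $1\le\ell\le n-1$. The minimum of $\sigma$ over all rooted trees with $n$ nodes and $\ell$ non-input leaves is $\max(1,2\ell-n)$.

*Proof.* Put $k=n-\ell$. The non-input leaves have at most $k$ parents, so $\sigma\ge\tau\ge\ell-k=2\ell-n$. Also $\sigma\ge1$.

For the constructions, start with a path on $k$ nodes whose first node is the input.

*Case 1: $\ell\le k$.* Attach a leaf to each of the last $\ell$ nodes. Then $m=\ell-1$, and Theorem 2 gives $\sigma=1$.

*Case 2: $\ell>k$.* Attach a leaf to every node, and $\ell-k$ further leaves to the input. Then $m=k-1$, so Algorithm 1 uses $\ell-k+1$ sensors. These include the input and at least one leaf child $a$ of the input. Since $w_a=\lim_{s\to\infty}s^2x_a$ and $x_r=(1+s/w_a)x_a$, the sensor at the input can be removed. ∎

In particular, the largest number of non-input leaves of an $n$-node tree identifiable from one sensor is exactly $\lceil n/2\rceil$.

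## VI. Examples

### A. Combs

A comb is obtained by attaching one leaf to each node of a path on $k$ nodes. Put the input at the first node of that path. Then $\ell=k$ and $m=k-1$, so the single transfer function $x_r$ determines all $2k-1$ weights. The algorithm of [1] uses $k$ sensors here. The zero forcing condition of [3] asks for at least $k/2$ nodes that are both excited and measured.

### B. Dependence on Thread Lengths

Take a path $v_0,v_1,\dots,v_{5k+3}$ with the input at $v_0$. At each of the $k$ nodes $v_2,v_7,\dots,v_{5k-3}$, attach a *tooth*, which is a path of length one or two. Let $j$ be the number of teeth of length two. This tree has maximum degree three and $\ell=k+1$, and no nontrivial automorphism fixes its input.

The inner threads have length 5, and the pendant threads have lengths 1, 2 or 6. Only the $k-j$ short teeth are exceptional, and each hangs from a mixed node. Corollary 1 gives

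$$\sigma=j+1.$$

Lengthening a tooth from one edge to two therefore costs exactly one sensor. Trees with this one skeleton attain every value of $\sigma$ from $1$ to $\ell$.

| Network | Sensors placed in [1] | Minimum $\sigma$ |
|---|---|---|
| Comb on $2k$ nodes, driven at one end | $k$ | $1$ |
| Path above with $k$ teeth, $j$ of length two | $k+1$ | $j+1$ |
| Any tree with a leaf input and all threads of length at least 17 | $\ell$ | $\ell$ |

## VII. A Note on Graphs with Cycles

Lemmas 1–3 do not require the graph to be a tree. In a general graph, the two ends of an inner thread may coincide, and the skeleton may have loops and parallel edges. Let $\beta=|\mathcal E|-n+1$ be the number of independent cycles, where $\mathcal E$ is the edge set.

**Proposition 3.** Every connected graph satisfies $\sigma\ge\ell+\beta-\varepsilon-b$. In particular, if the input is a leaf and all threads have length at least 17, then at least $\ell+\beta$ sensors are needed.

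*Proof.* We may assume that there is a junction and an identifying set. Define guarded threads as in Theorem 1, let $g$ be their number, and delete the guarded and exceptional threads from the skeleton. By Lemmas 2 and 3, what remains contains neither a cycle nor a path joining two leaves of the original graph. Here loops and pairs of parallel edges count as cycles. It is therefore a forest with at least $\ell+1-\varepsilon$ components.

If the skeleton has $N$ nodes, it has $N-1+\beta$ edges, whereas the forest has at most $N-(\ell+1-\varepsilon)$. Thus $g+b\ge\ell+\beta-\varepsilon$. Each guarded thread contains a sensor that lies on no other thread, and the bound follows. ∎

## VIII. Conclusions

The count $\ell$ of [1] cannot be lowered on any tree with a leaf input and threads of length at least 17. The cause is a block reversal that can run between any two leaves while leaving the rest of the network undisturbed. Short threads can interrupt it, but each saves at most one sensor. Leaves attached to mixed nodes realize such savings, and can bring the count from $\ell$ down to one.

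We have not determined $\sigma$ for all trees. The bounds in (12) can differ when other exceptional threads are present, and Corollary 1 leaves a gap of one when the input is not a leaf. We also do not know whether the threshold 17 can be reduced.
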